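# Market Equilibrium with Overbooking

Claude

*Autonomous unpublished manuscript*

**Abstract**

Call a price vector a *$C$-equilibrium* if all traders can be served exactly optimal bundles out of $C$ times the supply, with no limit on unsold goods. We ask for which $C$ such prices can be found efficiently.

For piecewise-linear concave utilities under which all goods are normal, including all additively separable ones, we find a $(2+\epsilon)$-equilibrium of a Fisher market in time polynomial in the input size and $1/\epsilon$. For the same utilities we find an $O(\log m)$-equilibrium of any exchange market with $m$ goods in polynomial time.

Using the recently announced PCP theorem for PPAD, we show that without normality the Fisher problem is PPAD-hard for some constant $C>2$. From the same theorem we obtain PPAD-hardness, for some constant $C>1$, in exchange markets that combine linear utilities with any non-monotone family of locally non-satiated utilities.

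## 1 Introduction

Prices that balance supply and demand are PPAD-hard to compute, already for separable, piecewise-linear, concave (SPLC) utilities [CDDT09, VY11]. Approximate prices can err in two directions, and the two errors are not equally serious. Unsold stock is only waste, whereas excess demand is a promise that the market cannot keep.

Chen, Paparas, and Yannakakis [CPY13] bound only excess demand. They prove hardness for every non-monotone family of utilities when the tolerance is inverse-polynomial. Rubinstein [Rub18] raises the tolerance to a constant, but only for *tight* equilibria, in which excess supply is bounded as well. The later explicit constants [DFHM24, Str26] also concern tight equilibria.

Without tightness the tolerance need not be small, and a quantitative question appears: *by what factor must a market be overbooked before its equilibrium becomes easy?*

**Definition 1.** In an exchange market, trader $i$ has an endowment $w_i\in\mathbb R^m_+$ and a utility $u_i$. A nonzero $p\ge0$ is a *$C$-equilibrium* if there are bundles $x_i\in\arg\max\{u_i(x):x\ge0,\ p\cdot x\le p\cdot w_i\}$ with $\sum_i x_i\le C\sum_i w_i$.

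A *Fisher market* is the special case in which all endowments are proportional. Equivalently, supplies are $1$, buyer $i$ has a budget $B_i>0$, and prices satisfy $\sum_jp_j=\sum_iB_i$. This normalization is part of the definition; without it, huge prices would be a solution.

The $\epsilon$-approximate equilibria of [CPY13] are the $(1+\epsilon)$-equilibria. With unit supplies, uniform prices are an $m$-equilibrium.

### Our results

A utility is *normal* if a trader who becomes poorer never needs to buy more of any good (Definition 2). SPLC, Leontief, and all homogeneous utilities are normal. For normal buyers, doubling the supply is essentially enough.

**Theorem 1.** *Given $\epsilon>0$ and a Fisher market with normal piecewise-linear concave utilities, a $(2+\epsilon)$-equilibrium and its bundles can be computed in time polynomial in the input size and $1/\epsilon$.*

**Theorem 2.** *Given an exchange market with $m$ goods and normal piecewise-linear concave utilities, a $\lceil 68\ln(6m)\rceil$-equilibrium and its bundles can be computed in polynomial time.*

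The next two theorems rely on the PCP theorem for PPAD, which so far appears in a preprint [OAI26]. The first shows that normality cannot be dropped from Theorem 1.

**Theorem 3.** *There is a constant $\epsilon>0$ such that finding a $(2+\epsilon)$-equilibrium of a Fisher market with piecewise-linear concave utilities is PPAD-hard. This holds even if utilities lie in $[0,1]$ and each buyer only needs an affordable bundle whose utility is within $\epsilon$ of her optimum.*

The second removes tightness from Corollary 3 of [Rub18], and makes the tolerance of [CPY13] constant.

**Theorem 4.** *Let $\mathcal U$ be a non-monotone family of locally non-satiated utilities. There is a constant $\epsilon_{\mathcal U}>0$ such that finding a $(1+\epsilon_{\mathcal U})$-equilibrium is PPAD-hard for exchange markets whose utilities are linear or belong to $\mathcal U$.*

We do not determine the exact thresholds. For SPLC Fisher markets the threshold lies in $(1,2]$, as explained below. Whether some constant suffices for general Fisher markets, or for normal exchange markets, remains open.

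### 1.1 Related works

**Approximately optimal bundles.** Garg, Tao, and Végh [GTV25] clear SPLC Fisher markets exactly while giving each buyer half of her optimal utility. This does not bound what the buyers actually demand at the posted prices.

Our notion is stronger. Take a $C$-equilibrium with non-satiated buyers, divide the bundles by $C$, and share the leftovers in proportion to the budgets. The market clears, and every buyer has an affordable bundle with at least $1/C$ of her optimal utility. Theorem 1 thus recovers their SPLC guarantee up to $\epsilon$.

The same conversion, applied to the hardness result of Deligkas, Fearnley, Hollender, and Melissourgos [DFHM26] and combined with [OAI26], shows that SPLC Fisher markets are PPAD-hard for some constant $C>1$.

**Sources of our techniques.** Theorem 1 rests on Hildenbrand's discovery that spreading out incomes makes aggregate demand well behaved [Hil83]; Lemma 1 is a form of his theorem. Theorem 2 uses the exponential prices of online routing [AAP93].

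Theorem 3 uses the inverter buyers of [DFHM24], and Debreu's observation that rescaling an excess demand preserves revealed preference [Deb74]. Its recursive use of a hard instance is in the spirit of [GRRS24]. Theorem 4 uses the price-regulating and non-monotone gadgets of [CPY13].

## 2 Proof overview

**Algorithms.** Replace a buyer with budget $B$ by a population of total mass $2$ whose incomes are uniform on $[0,2B]$. The new market is a convex problem, and it contains twice as much money. Half of the population is richer than the original buyer, so by normality it demands at least as much as she does. We solve the new market approximately. One linear program then raises the prices slightly and makes all bundles exactly optimal.

In an exchange market, raising prices also raises incomes. We therefore let traders re-enter online whenever their income outgrows their budget.

**Hardness beyond 2.** We start from a market in which some good is overbooked by $1+\epsilon_1$ unless the prices solve a hard instance, and we take many copies of it. Inferior goods let us *switch off* a buyer, as an arbitrary continuous function of a few prices. She then buys an equal amount of every good.

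We switch off almost all copies, but keep one that is not expensive. A good in that copy is demanded $1+\epsilon_1$ times by its own buyers and almost once more by everyone else. No continuous rule can select copies this way at all prices, because equilibria exist. Our rule fails only at prices that solve the hard instance.

## 3 Preliminaries

We write $\mathbf 1$ for the all-ones vector and $|p|=\sum_jp_j$. Except in Section 7, all supplies are $1$.

### 3.1 Utilities and expenditure

A *piecewise-linear concave* utility is a nondecreasing function $u:\mathbb R^m_+\to\mathbb R_+$ with $u(0)=0$. It is given as the maximum of a rational linear program whose right-hand side is affine in the bundle.

For $p>0$, let $e(p,\tau)$ be the least cost of a bundle in $K(\tau)=\{x:u(x)\ge\tau\}$. If $u$ has a maximum $\bar u$, we extend this to $\tau>\bar u$ by setting $K(\tau)=K(\bar u)+(\tau-\bar u)\mathbf 1$. The sets $K(\tau)$ are nested polyhedra.

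The function $e$ is concave and nondecreasing in $p$. In $\tau$ it is an increasing bijection of $[0,\infty)$, whose inverse we denote by $v(p,\cdot)$. Thus $v(p,b)$ is nonincreasing in $p$. Every cheapest bundle of $K(v(p,b))$ costs $b$ and is optimal for budget $b$. We write $x(p,b)$ for one such bundle. All these objects are computable by linear programming.

**Definition 2.** A utility is *normal* if, for all $p>0$ and $0\le\tau'\le\tau$, every cheapest bundle of $K(\tau)$ is coordinatewise at least some cheapest bundle of $K(\tau')$.

The extension beyond $\bar u$ does not affect this property. To see that an SPLC utility is normal, discard the purchased segments in increasing order of utility per unit of money. For a homogeneous utility, scale the bundle down.

### 3.2 The PCP theorem for PPAD

A Pure-Circuit instance [DFHM22] has $n$ nodes, to be assigned values in $\{0,1,\bot\}$, and two kinds of gates.

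- A NAND gate has two inputs and one output. The output must be $0$ if both inputs are $1$, and must be $1$ if some input is $0$.
- A PURIFY gate has one input and two outputs. Some output must lie in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs must equal it.

Every node is an output of exactly one gate and an input of exactly one gate.

**Theorem** ([OAI26], in the form given by [DFHM26, Theorem 2.2]). *There is a constant $\delta>0$ such that finding an assignment that violates at most $\delta n$ gates is PPAD-hard.*

We also use an affine version. For $z\in[-1,1]^n$, define $G(z)=Jz+h$ as follows. The output of a NAND gate with inputs $u,u'$ gets $G=1-z_u-z_{u'}$. The two outputs of a PURIFY gate with input $u$ get $G=z_u+\frac12$ and $G=z_u-\frac12$. The entries of $J$ lie in $\{0,\pm1\}$, with at most two nonzero entries in each row and each column.

Call node $v$ *unhappy* if $|G_v(z)|\ge\frac14$ and $z_v\operatorname{sign}G_v(z)<\frac34$. Read $z_v\ge\frac34$ as $1$, $z_v\le-\frac34$ as $0$, and anything else as $\bot$. Checking the two gates gives:

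**Fact 1.** *A gate with no unhappy output is satisfied. Hence any $z$ with at most $\delta n$ unhappy nodes solves the instance.*

## 4 Doubling the supply in Fisher markets

Normalize $\sum_iB_i=1$. For $p,q>0$ define
$$\Phi(p,q)=\sum_i\frac1{B_i}\int_0^{2B_i}e_i\big(p,v_i(q,s)\big)\,ds .$$
This is the cost, at prices $p$, of making the spread-out population as well off as it is at prices $q$.

**Lemma 1** (after [Hil83]). *$\Phi(p,q)$ is convex in $q$.*

*Proof.* The map $s\mapsto e_i(p,v_i(q,s))$ is an increasing bijection of $[0,\infty)$ with inverse $r\mapsto e_i(q,v_i(p,r))$. Computing the area under its graph by horizontal slices gives
$$\int_0^{2B_i}e_i(p,v_i(q,s))\,ds=\int_0^\infty\max\big\{2B_i-e_i(q,v_i(p,r)),\,0\big\}\,dr .$$
The right-hand side is convex in $q$ because $e_i$ is concave in prices. □

*Proof of Theorem 1.* Let $k=\Theta(1/\epsilon)$ be a large even integer. Put $\Delta=1/k$, $N=k^2$, $\eta=1/N$, and $s_{i,l}=2lB_i/N$.

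**Approximate prices.** Run the multiplicative weights algorithm [AHK12] with one expert for each good. When it plays the distribution $r^t$, set
$$q^t=(1-\Delta-\eta)\,r^t+\frac\eta m\mathbf 1,\qquad X^t=\frac2N\sum_i\sum_{l=1}^{N}x_i(q^t,s_{i,l}),$$
and return $X^t$ as the vector of gains. We have $q^t\cdot X^t=2+2\eta$, so all gains lie in $[0,3m/\eta]$. After $\mathrm{poly}(m/\eta)$ rounds the average regret is at most $\eta$, even if each $r^t$ is rounded to $O(\log(m/\eta))$ bits. Hence the average $\bar X$ of the $X^t$ satisfies, for every good $j$,
$$\bar X_j\le S:=\frac{2+2\eta}{1-\Delta-\eta}+\eta=2+2\Delta+O(\Delta^2).$$

Let $\bar p$ be the average of the $q^t$, so that $|\bar p|=1-\Delta$. Define
$$\tau_{i,l}=v_i(\bar p,s_{i,l}),\qquad E(p)=\frac2N\sum_i\sum_{l=0}^{N-1}e_i(p,\tau_{i,l}).$$
Then $E(\bar p)=2-2\eta$.

The integrands in $\Phi$ are increasing in $s$. Therefore $E(p)$ is a lower Riemann sum for $\Phi(p,\bar p)$, and $p\cdot X^t$ is at least an upper Riemann sum for $\Phi(p,q^t)$. By Lemma 1, every $p>0$ with $|p|=1$ satisfies
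$$E(p)\le\Phi(p,\bar p)\le\operatorname{avg}_t\Phi(p,q^t)\le p\cdot\bar X\le S. \tag{1}$$

**Exact optimality.** Solve the following linear program in a scalar $c$ and bundles $y_{i,l}\in K_i(\tau_{i,l})$:
$$\min\ \bar p\cdot Y+\Delta c\qquad\text{subject to}\qquad Y:=\frac2N\sum_i\sum_{l=0}^{N-1}y_{i,l}\le c\mathbf 1 .$$
Let $d\ge0$ be optimal multipliers for the displayed constraints, and put $p=\bar p+d$. By duality, $|d|=\Delta$, $d\cdot Y=c\Delta$, and each $y_{i,l}$ is a cheapest bundle of $K_i(\tau_{i,l})$ at prices $p$. In particular $|p|=1$, and
$$E(p)=\bar p\cdot Y+c\Delta\ge E(\bar p)+c\Delta .$$
With (1), this gives $c\le(S-2+2\eta)/\Delta=2+O(\Delta)\le2+\epsilon$.

For $l\ge N/2$ we have $\tau_{i,l}\ge v_i(\bar p,B_i)\ge v_i(p,B_i)$. By normality, $y_{i,l}$ dominates a cheapest bundle of $K_i(v_i(p,B_i))$, and a linear program finds one. Let $x_i$ be the average of these $N/2$ bundles. It is optimal for buyer $i$ at prices $p$, and $\sum_ix_i\le Y\le(2+\epsilon)\mathbf 1$. □

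## 5 Exchange markets

*Proof of Theorem 2.* Discard traders with no endowment, and let $n$ traders remain. Put
$$C=\lceil68\ln(6m)\rceil,\qquad T=8m,\qquad M=Tn\lceil\log_2(16m)\rceil .$$
Start with $p=\mathbf 1$ and budgets $b_i=0$. Prices will only rise. Repeat the following.

1. While some trader has $p\cdot w_i>b_i$, *register* her. Set $b_i$ to the least integer power of $2$ (possibly a negative power) that is at least $p\cdot w_i$. Then make $T$ *purchases*. In a purchase, round all prices up to multiples of $1/M$, compute $x=x_i(p,b_i)$, and multiply each $p_j$ by $1+x_j/(16T)$. After the last purchase set $\tau_i=v_i(p,b_i)$.
2. Minimize $p\cdot\sum_iy_i$ subject to $y_i\in K_i(\tau_i)$ and $\sum_iy_i\le C\mathbf 1$. Add to $p$ the optimal multipliers $d$ of the supply constraints. Stop if $p\cdot w_i\le b_i$ for all $i$.

When the algorithm stops, $y_i$ is a cheapest bundle of $K_i(\tau_i)$ and $\tau_i\ge v_i(p,p\cdot w_i)$. By normality $y_i$ dominates an optimal bundle, so $p$ is a $C$-equilibrium.

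It remains to show that Step 2 is feasible and that the running time is polynomial. Let $A$ be the sum of $x/T$ over all purchases so far. Since prices rise, the average of the $T$ bundles purchased in a registration lies in $K_i(\tau)$, where $\tau$ is the level that this registration sets.

We prove by induction that $|p|\le4m$ after every purchase and every execution of Step 2.

Suppose this has held so far. Then trader $i$'s nonzero budgets lie between $|w_i|$ and $8m|w_i|$, and each registration at least doubles her budget. So there have been at most $M$ purchases, and rounding has added at most $m$ to $|p|$ in total.

A purchase has $x_j\le b_i\le T$. It therefore multiplies $p_j$ by at least $(17/16)^{x_j/T}$, and it adds $b_i/(16T)\le1/16$ to $|p|$. Right after it, $(17/16)^{A_j}\le p_j\le6m$. Hence $A\le(C/4)\mathbf 1$, and in particular Step 2 is feasible.

We now bound the two remaining sources of price increases, in terms of the current $p$.

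- The budgets that trader $i$ has used sum to at most $4p\cdot w_i$. So purchases have added at most $4|p|/16=|p|/4$.
- An execution of Step 2 that starts at $p'$ has
$$C|d|=\sum_id\cdot y_i\le\sum_i\big[e_i(p'+d,\tau_i)-e_i(p',\tau_i)\big].$$
For a fixed registration with level $\tau$, these increments sum to at most $e_i(p,\tau)$, because $e_i(\cdot,\tau)$ is nonnegative and nondecreasing along the run. Summed over registrations, this is at most $p\cdot A\le C|p|/4$. So Step 2 has added at most $|p|/4$.

Altogether $|p|\le2m+|p|/2$, which completes the induction. Every execution of Step 2 follows a registration, so the number of steps is polynomial. Rounding keeps all bit lengths polynomial. □

## 6 Doubling is not enough without normality

In this section we prove Theorem 3. Fix a Pure-Circuit instance with $n$ nodes.

### 6.1 A market with a small gap

A *list buyer* has a budget, a first good with a cap $t\le1$, and a second good. Her demand is
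$$\gamma(r)=\big(\min\{r,t\},\ \min\{\max\{r-t,0\},3\}\big)$$
for the largest $r\le t+3$ that she can afford. We write $(a\to c;\,t,\theta)$ for the list buyer with goods $a,c$, cap $t$, and budget $t\theta$.

The *base market* has one good for each node, and the following buyers.

- A NAND gate with inputs $u,u'$ and output $w$ has buyers $(u\to w;\,0.99,1)$ and $(u'\to w;\,0.99,1)$.
- A PURIFY gate with input $u$ and outputs $v,w$ has two auxiliary goods $v',w'$. Its buyers are $(u\to v';\,0.495,0.9)$, $(u\to w';\,0.495,1)$, $(v'\to v;\,0.99,1)$, and $(w'\to w;\,0.99,1)$.
- Every good is the second good of one more buyer, who has cap $t=0$ and budget $\phi=0.001$.

Let $B=O(n)$ be the total budget. Each good is wanted by at most five buyers, whose budgets sum to less than $3$.

**Lemma 2.** *There is a constant $\epsilon_1>0$ with the following property. If $|p|\le(1+\epsilon_1)B$ and the demand $X_j$ for every good is at most $1+\epsilon_1$, then $p$ yields a solution of the instance.*

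*Proof.* Take $\epsilon_1\le0.001$. Nobody reaches the cap $3$, so all budgets are spent and all prices are at least $\phi/2$. The nonnegative terms $p_j(1+\epsilon_1-X_j)$ sum to at most $3\epsilon_1B$. Call $j$ *cleared* if $X_j\ge0.999$. For small enough $\epsilon_1$, all but $\delta n$ goods are cleared.

Let $S_j$ be the sum of $t\max\{\theta-p_a,0\}$ over the buyers $(a\to j;\,t,\theta)$. Then
$$p_jX_j=\phi+S_j+\sum_{(j\to c;\,t,\theta)}t\min\{p_j,\theta\},$$
and the caps in the last sum total $0.99$. This has two consequences.

1. If $j$ is cleared and $S_j=0$, then $p_j\le\phi/0.009<\frac12$.
2. If $S_j>0.11$, then $p_j\ge1$. For an auxiliary good, $S_j>0.011$ suffices. Indeed, when $p_j<1$ the last sum is at least $0.891p_j$, and it equals $0.99p_j$ for an auxiliary good.

Read $p_j\ge1$ as $1$, $p_j\le\frac12$ as $0$, and anything else as $\bot$. Consider a gate whose output and auxiliary goods are cleared.

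For NAND, two inputs equal to $1$ give $S_w=0$, and an input equal to $0$ gives $S_w\ge0.495$. For PURIFY, $v'$ reads $0$ if $p_u\ge0.9$ and reads $1$ if $p_u\le\frac12$. Likewise $w'$ reads $0$ if $p_u\ge1$ and reads $1$ if $p_u\le0.9$. The outputs $v,w$ negate these values. In both cases the gate is satisfied. □

### 6.2 From revealed preference to utilities

A *menu* is a finite list of rational bundles with rational values in $[0,1]$, including the empty bundle with value $0$. The utility of $x$ is the largest expected value of a lottery over the menu whose mean bundle is at most $x$. This is a piecewise-linear concave utility.

In the next lemma there are $d+1$ commodities. Commodity $0$ has price $1$, and the other prices range over $Q=[0,R]^d$.

**Lemma 3.** *Let $V:Q\to\mathbb R$ and $y:Q\to\mathbb R^{d+1}_+$ be continuous, and let $c(q,p)$ be the cost of $y(q)$ at prices $p$. Suppose that $c(q,q)=b>0$ for all $q$, and that*
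$$c(q,p)>b\quad\text{whenever } q\ne p\text{ and }V(q)\ge V(p). \tag{2}$$
*For every $\eta>0$ there are a menu and an $\eta'>0$ such that the following holds for all $p\in Q$. Every lottery that costs at most $b$, and is within $\eta'$ of optimal for that budget, has its mean within $\eta$ of $y(p)$ in every coordinate.*

*Proof.* Shift $V$ so that $V\ge1$. Choose $r>0$ such that $\|y(q)-y(p)\|_\infty\le\eta/2$ whenever $\|q-p\|<r$. By (2) and compactness, there is $\kappa\in(0,1]$ such that
$$c(q,p)\ge b+\kappa\quad\text{whenever }\|q-p\|\ge r\text{ and }V(q)\ge V(p)-\kappa .$$
Let $\sigma>0$ be small. By compactness again, there is $\kappa'\in(0,\kappa]$ such that $c(q,p)\ge b-\sigma$ whenever $V(q)\ge V(p)-\kappa'$.

Take a finite net of $Q$ so fine that every $p$ has a net point $q^*$ with $(1-\sigma)c(q^*,p)\le b$ and $V(q^*)\ge V(p)-\kappa'/2$. For each net point $q$, put on the menu a rational bundle between $(1-2\sigma)y(q)$ and $(1-\sigma)y(q)$. Give it the value $1-\ell(q)$, where the *loss* $\ell(q)$ is a rational in $[e^{-\Lambda V(q)},2e^{-\Lambda V(q)}]$ and $\Lambda$ is large. Let $\eta'=\min_q\ell(q)$.

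The item $q^*$ is affordable, so a lottery as in the statement has expected loss at most $2\ell(q^*)$. Call an item *low* if it is empty or has $V(q)<V(p)-\kappa'$. By Markov's inequality, low items have probability at most $4e^{-\Lambda\kappa'/2}\le\sigma$.

Let $\omega$ be the probability of the remaining items with $\|q-p\|\ge r$. The budget constraint gives
$$b\ge(1-2\sigma)\big[(1-\sigma)(b-\sigma)+\omega\kappa\big],$$
so $\omega=O(\sigma/\kappa)$. Since $y$ is bounded, the claim follows for small enough $\sigma$. □

### 6.3 Selecting a few copies

Put $\xi=\epsilon_1/20$ and $R=5$. Choose a constant $k$ with $(1-\delta/2)^k\le\xi$, and let $\tau=\xi/k$.

Form a tree of depth $k$ in which each internal vertex $\nu$ has $2n$ children $(\nu,v,\pm)$, two for each node $v$ of the circuit. At each of the $L=(2n)^k$ leaves, place a copy of the goods and budgets of the base market. Prices are normalized by $|p|=LB$.

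If $\nu$ has $L_\nu$ leaves below it, let $a_\nu$ be the bundle containing $1/(L_\nu B)$ units of every good in those copies. Its price $\pi_\nu$ is the average of the prices of its children. The bundle $a_{\rm root}$ has price exactly $1$. Write $\hat\pi=\min\{\pi,R\}$.

Let $[\cdot]$ denote truncation to $[-1,1]$. At each internal vertex $\nu$ define
$$\zeta_v=\frac{\hat\pi_{\nu,v,+}-\hat\pi_{\nu,v,-}}{\tau},\qquad z^\nu_v=[\zeta_v],\qquad \sigma_v=[4G_v(z^\nu)]-\zeta_v .$$
Give the child $(\nu,v,\pm)$ the *switch* $\max\{0,\min\{1,1\pm4\sigma_v\}\}$.

For a leaf, let $\beta$ be the maximum of $\xi$ and the product of the switches on its path. This is a continuous function of at most $6k$ truncated prices $\hat\pi$, with values in $[\xi,1]$.

**Lemma 4.** *Suppose that no $z^\nu$ solves the instance. Then the average of $\beta$ over the leaves is at most $2\xi$, and some leaf has $\beta=1$ and $\pi\le1+\xi$.*

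*Proof.* If $v$ is unhappy in $z^\nu$, then $|\sigma_v|>\frac14$, so one of its two switches is $0$. By Fact 1, the switches of the children of each $\nu$ average at most $1-\delta/2$. Their product along a random path therefore has mean at most $\xi$, which proves the first claim.

For the second, descend from the root. At a vertex with $\pi_\nu\le2$, choose $v$ whose two children have average price at most $\pi_\nu$. Neither price is truncated. If $\sigma_v\ge0$, the child $+$ has switch $1$, and $\zeta_v\le1$ shows that its price is at most $\pi_\nu+\tau$. If $\sigma_v\le0$, the same holds for the child $-$. After $k$ steps we reach the required leaf. □

### 6.4 Completing the proof

**The buyers.** Consider a base buyer, with budget $b$ and path $\gamma$, in the copy at some leaf. Her commodity $0$ is $a_{\rm root}$. Her other $d\le6k+2$ commodities are her own goods and the bundles $a_\nu$ on which the leaf's $\beta$ depends. We treat their prices as independent coordinates of $q\in Q$, and pad $\gamma$ with zeros.

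Let $\psi(q)=\sum_l(2Rq_l-q_l^2)$. Choose a constant $\rho>0$ with $\rho(4+dR^2)\le\phi\xi/(1+\xi)$. Define $V(q)$ to be the unique $r\ge0$ with
$$\gamma(r)\cdot q+\rho r+\rho\psi(q)=b .$$
This is a continuous function of $q$. Put
$$g(q)=\gamma(V(q))+\rho\nabla\psi(q),\qquad y(q)=\big(b-\beta(q)\,g(q)\cdot q,\ \ \beta(q)\,g(q)\big).$$
On $Q$ we have $\nabla\psi\ge0$ and $\nabla\psi(q)\cdot q\le\psi(q)$. Hence $g\ge0$ and $g(q)\cdot q\le b$. So $y\ge0$, and
$$y_0(q)\ge(1-\beta(q))\,b. \tag{3}$$

We check (2). The cost of $y(q)$ at $p\in Q$ is $b+\beta(q)\,g(q)\cdot(p-q)$. If $r=V(q)\ge V(p)$, then
$$\gamma(r)\cdot p+\rho\psi(p)\ \ge\ b-\rho r\ =\ \gamma(r)\cdot q+\rho\psi(q).$$
Since $\psi(p)-\psi(q)=\nabla\psi(q)\cdot(p-q)-\|p-q\|_2^2$, it follows that $g(q)\cdot(p-q)\ge\rho\|p-q\|_2^2$. As $\beta>0$, condition (2) holds.

Our choice of $\rho$ also ensures that
$$\gamma(V(q))\ \ge\ \text{the base buyer's demand at prices }(1+\xi)q. \tag{4}$$
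Indeed, that demand is $\gamma(r^*)$ for some $r^*\le4$ with $\gamma(r^*)\cdot q\le b/(1+\xi)$, and therefore $r^*\le V(q)$.

Apply Lemma 3 with a small constant $\eta$. True prices may exceed $R$, so for each item we include all variants in which some commodities are replaced by $a_{\rm root}$, at the rate of $R$ units for one. A variant has the same value as the item. The cheapest variant costs exactly what the item costs at the truncated prices, so Lemma 3 applies to those prices.

Finally, expand the commodities into actual goods. Only constantly many abstract menus occur, and each has constant size. They can be built into the reduction, which runs in polynomial time.

**The overbooked good.** Let $\epsilon\le\epsilon_1/2$ be at most all the constants $\eta'$. Take prices $p$ and bundles as in Theorem 3. Suppose that no $z^\nu$ solves the instance, and consider the leaf given by Lemma 4.

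On its goods, the prices $p'_j=(1+\xi)\min\{p_j,R\}$ satisfy $|p'|\le(1+\xi)^2B\le(1+\epsilon_1)B$. By Lemma 2, either $p'$ yields a solution, or some good $j$ has base demand above $1+\epsilon_1$ at $p'$. Assume the latter. Then $p_j<3$.

Since $\beta=1$ at this leaf, (4) and Lemma 3 show that the lotteries of its buyers call for at least $1+\epsilon_1-5\eta$ units of $j$. Little of this is replaced by $a_{\rm root}$. Each replaced unit costs at least $R-p_j\ge2$ extra, while each lottery already costs at least $b-(1+dR)\eta$ at the truncated prices. So at least $1+\epsilon_1-O(\eta)$ units of $j$ are bought directly.

In addition, by (3) and Lemma 4, all the buyers together purchase at least $(1-2\xi-O(\eta))LB$ units of $a_{\rm root}$. Each such unit contains $1/(LB)$ units of $j$. The total demand for $j$ is therefore at least
$$2+\epsilon_1-2\xi-O(\eta)>2+\epsilon_1/2$$
for small enough $\eta$, a contradiction.

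Thus some vertex of the tree yields a solution of the instance, and we can find it by checking them all. This proves Theorem 3. □

## 7 Non-monotone markets

Following [CPY13], a family $\mathcal U$ closed under relabeling of goods is *non-monotone* if it supports a market $M_{\mathcal U}$, with $k\ge2$ goods and rational endowments, that has the following property. Near some positive rational price vector, the excess demand for the first good is single-valued and positive, and it has a positive derivative in its own price.

Choose units so that this price vector is $\mathbf 1$. By homogeneity, the excess demand for the first good at prices $(1+x,1-x,\dots,1-x)$ is
$$f(x)=f_0+Dx+o(x),\qquad f_0,D>0 .$$
Local non-satiation ensures that traders spend their whole income.

*Proof of Theorem 4.* Fix a rational $\lambda>0$ with $|D-3\lambda|\le\lambda/100$. Then fix, in this order, a small rational $\alpha$, a large integer $T$, and a small $\epsilon$. All of them depend only on $\mathcal U$ and $\delta$.

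**Construction.** For the affine map $G(z)=Jz+h$ of Section 3.2, let $\mathrm{in}_v=\sum_u|J_{vu}|$ and $\mathrm{out}_u=\sum_v|J_{vu}|$. Put $\Omega=\sum_v(3-\mathrm{in}_v)=\sum_u(3-\mathrm{out}_u)$.

Each node $v$ gets a block of $k$ goods, of which the first two are called $g_v$ and $g'_v$. The traders are as follows.

1. Each block carries a copy of $M_{\mathcal U}$.
2. In each block, one trader owns a rational amount of $g_v$ within $\lambda\alpha/100$ of $f_0-\lambda\alpha h_v$, and wants only $g'_v$.
3. Each block has two linear *regulators*. The first owns $T$ units of $g_v$. She values $g_v$ at $1+\alpha$ and the other goods of the block at $1-\alpha$. The second owns $T$ units of each of the other goods, and has these two values exchanged.
4. If $J_{vu}=1$, one trader owns $\lambda$ units of $g_u$ and wants only $g_v$. Another owns $\lambda$ units of $g'_u$ and wants only $g'_v$. If $J_{vu}=-1$, the wanted goods are exchanged.
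5. A *pool* contains $\lambda(3-\mathrm{out}_u)$ units of each of $g_u$ and $g'_u$, for every $u$. For each $v$, two traders each own a $(3-\mathrm{in}_v)/(2\Omega)$ share of the pool. One wants only $g_v$, and the other only $g'_v$.

Let $p$ be a $(1+\epsilon)$-equilibrium. All prices are positive, since otherwise a regulator has no optimal bundle.

**Prices within a block.** Let $q$ be the least price in block $v$ other than $p(g_v)$, and define $x_v$ by $p(g_v)/q=(1+x_v)/(1-x_v)$. We claim that $|x_v|\le\alpha$ and that all goods in the block other than $g_v$ cost $q$.

If $x_v>\alpha$, both regulators buy only goods of price $q$ other than $g_v$. If $x_v<-\alpha$, both buy only $g_v$. If $|x_v|\le\alpha$, neither buys a good other than $g_v$ that costs more than $q$. So whenever the claim fails, they buy at least $kT\frac{1-\alpha}{1+\alpha}$ units from at most $k-1$ goods. Some good then has demand at least $T(1+1/k)$, although its supply is $T+O(1)$. This is impossible for large $T$ and small $\epsilon$.

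It follows that the regulators' net demand for $g_v$ is nonnegative if $x_v<\alpha$, and nonpositive if $x_v>-\alpha$.

**Prices across blocks.** Let $s_v=p(g_v)+p(g'_v)$, and normalize so that $\sum_u(3-\mathrm{out}_u)s_u=2\Omega$. Traders of the first three kinds trade within their own block. The value of the excess demand for block $v$ is therefore
$$\lambda\Big(\sum_u|J_{vu}|s_u+2(3-\mathrm{in}_v)-3s_v\Big)\le O(\epsilon)\,s_v .$$
At a block that minimizes $s_v$, this gives $s_v\ge2-O(\epsilon)$. Since a weighted average of the $s_v$ equals $2$, with weights in $[1,3]$, we get $\sum_v|s_v-2|=O(\epsilon n)$.

Thus all prices are at least $\frac12$, and $|p|=O(n)$. Each excess demand $Z_j$ is at most $O(\epsilon)$, and $p\cdot Z=0$. Hence $\sum_j|Z_j|=O(\epsilon n)$.

Call $v$ *good* if $|Z(g_v)|\le\lambda\alpha/10$, and $|s_u-2|\le\alpha^2$ for $u=v$ and for all $u$ with $J_{vu}\ne0$. For small enough $\epsilon$, all but $\delta n$ nodes are good.

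**Decoding.** Set $z=x/\alpha$, and let $v$ be good. The net demand for $g_v$ from traders of the last two kinds is
$$\lambda\,\frac{3+\sum_uJ_{vu}x_u}{1+x_v}-3\lambda+O(\alpha^2)=\lambda\sum_uJ_{vu}x_u-3\lambda x_v+O(\alpha^2).$$
The first two kinds contribute $Dx_v+\lambda\alpha h_v$, up to an error of $\lambda\alpha/100+o(\alpha)$. The terms in $x_v$ nearly cancel. For small $\alpha$, the net demand of all traders except the regulators is therefore within $\lambda\alpha/10$ of $\lambda\alpha\,G_v(z)$.

If $G_v(z)\ge\frac14$ and $z_v<1$, then $Z(g_v)\ge\lambda\alpha(\frac14-\frac1{10})$, contradicting goodness. Symmetrically, $G_v(z)\le-\frac14$ forces $z_v=-1$. So no good node is unhappy, and $z$ solves the instance by Fact 1. □
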